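# The Share of Recessions in Almost Periodic Business Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the growth rate of a business cycle, measured against trend, be a nonzero sum of $N$ oscillations in continuous time. The frequencies are at least $a>0$, while the amplitudes, phases and damping rates are arbitrary. We prove that the growth rate is negative for at least $T/(N+1)-C_N/a$ units of time in every window of length $T$. The slope $1/(N+1)$, previously known as a long-run bound for undamped cycles, is optimal. The constant $C_N$, which we do not compute, depends on $N$ alone.

The proof rests on two further results. First, any $N$ frequencies in a fixed band $[a,b]$, commensurable or not, are removed by a moving average with at most $N+1$ positive weights, real lags and uniformly bounded span. Second, among undamped cycles with $N$ arbitrary frequencies, exactly one waveform attains the long-run bound, up to scaling and translation. For undamped cycles we also sharpen the long-run bound to $1/(r+2)$, where $r$ counts the independent integer relations among the frequencies. Versions for monthly series with symmetric noise are given.

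**Keywords:** business cycle asymmetry, almost periodically correlated time series, positive moving average, trigonometric polynomial.

## 1 Introduction

Mitchell (1927) observed that contractions of business tend to be briefer than expansions. The observation became a standard fact about business cycles, and Neftçi (1984) and Sichel (1993), among others, developed tests of asymmetry. Such facts are read from a chronology of peaks and troughs. Spectral analysis describes the same fluctuations by their frequencies, and it is not obvious which chronologies a given spectrum allows.

Both descriptions appear in Lenart and Pipień (2012). They model the cycle by the mean of an almost periodically correlated (APC) time series, because an almost periodic mean can be irregular. In fifteen years of Polish industrial production they find three significant frequencies, and they report that recessions are mostly shorter than expansions. This raises a question about the model itself. How unequal can the two phases be in a finite sample, if the cycle has $N$ frequencies?

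The long-run form of the question has been studied in harmonic analysis. Babenko (1984) showed that a nonzero trigonometric polynomial of degree $N$ with mean zero takes each sign on at least a fraction $1/(N+1)$ of its period, and that this is sharp. Ulanovskii (2006) obtained sharp estimates for functions with a spectral gap. The closest result is that of Ismailov (2023). He bounds the fraction below by the largest density of a set of integers whose differences avoid the frequencies, and he also treats almost periodic functions. A greedy choice makes this density at least $1/(N+1)$. The long-run bound $1/(N+1)$ is therefore not new.

A long-run bound does not control a finite sample. Close or nearly resonant frequencies delay convergence for arbitrarily long, and for a damped cycle the limit sees only the least damped components. For finite windows, the averaging argument of Kozma and Oravecz (2003) can be combined with Carathéodory's theorem, but this gives only the slope $1/(2N+1)$.

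The main purpose of this paper is to obtain the optimal slope in every window, with a remainder that depends only on $N$ and the lowest frequency (Theorem 5.1). We need two results which, to our knowledge, are also new. Theorem 3.1 gives short positive filters for arbitrary real frequencies in a band. Theorem 4.1 shows that the most asymmetric cycle is unique among all sets of $N$ frequencies, and that lasting asymmetry is limited by the number of resonances. Theorem 5.2 treats monthly observations with noise. The longer proofs are in the Appendix.

## 2 Basic notation and definitions

We write $|A|$ for Lebesgue measure and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 2.1.** A *cycle with $N$ frequencies* is a function
$$f(t)=\operatorname{Re}\sum_{j=1}^N c_je^{i\psi_jt},\qquad 0<\psi_1<\dots<\psi_N,\quad c_j\in\mathbb C\setminus\{0\}.$$
Its *number of resonances* $r\in\{0,\dots,N-1\}$ is the rank of the lattice $\mathcal L(\psi)=\{m\in\mathbb Z^N:\langle m,\psi\rangle=0\}$.

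If $g$ is the cyclical part of the mean, then $f=g'$ has the same frequencies, and $\{f<0\}$ is the time spent between a peak and the next trough. We call this set the *recession*. Its long-run share is
$$R(f)=\lim_{T\to\infty}T^{-1}|\{t\in[0,T]:f(t)<0\}|.$$
Replacing $f$ by $-f$ turns each result below into a result about expansions.

The closure of $\{t\psi:t\in\mathbb R\}$ in $\mathbb T^N$ is the connected torus $G$ annihilated by $\mathcal L(\psi)$. Let $P_G$ be its Haar probability and put $F(x)=\operatorname{Re}\sum_j c_je^{ix_j}$. The function $F$ is analytic and not identically zero on $G$, so its zero set is null. By the Kronecker–Weyl theorem,
$$R(f)=P_G(F<0)=1-R(-f). \tag{1}$$

**Example 2.1.** Put $\vartheta=\pi/(N+1)$. The classical extremal polynomial is
$$W_N(t)=-\sum_{j=1}^N\sin(j\vartheta)\cos jt=\frac{\sin\vartheta}{2}\cdot\frac{1+\cos (N+1)t}{\cos\vartheta-\cos t}.$$
The identity is checked by multiplying out. On $[-\pi,\pi]$ the function is negative exactly when $|t|<\vartheta$, so $R(W_N)=1/(N+1)$.

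**Definition 2.2.** A *filter with $k$ terms* for $\psi$ consists of distinct real nodes $t_0,\dots,t_{k-1}$ and positive weights $w_l$ of sum one, such that
$$\sum_l w_le^{i\psi_jt_l}=0,\qquad j=1,\dots,N.$$
Its *span* is $\max_l t_l-\min_l t_l$.

A filter satisfies $\sum_l w_lf(t+t_l)=0$ for every cycle with these frequencies. The $2\times12$ moving average is a filter for the seasonal frequencies.

We call $H:\mathbb R\to[0,1]$ *symmetric* if it is nondecreasing and $H(y)+H(-y)=1$. Examples are the distribution function of a continuous symmetric law, and the unit step $H_0$ with $H_0(0)=1/2$.

## 3 Filtering problem

A filter with few terms forces recessions to be frequent.

**Lemma 3.1.** *Let $w_l$ be the weights of a filter and let $H$ be symmetric. If real numbers $y_l$ satisfy $\sum_l w_ly_l=0$, then $\sum_lH(-y_l)\ge1$.*

*Proof.* The triangle inequality in Definition 2.2 gives $w_l\le1/2$ for every $l$. Order the terms so that $y_0\le y_1\le\cdots$. Then
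$$0\ge w_0y_0+(1-w_0)y_1\ge(y_0+y_1)/2.$$
Hence $H(-y_0)+H(-y_1)\ge H(y_1)+H(-y_1)=1$. ∎

**Theorem 3.1.** *For every $N$ there is a constant $K_N$ such that any $N$ frequencies in $[a,b]\subset(0,\infty)$ have a filter with at most $N+1$ terms and span at most*
$$L_N(a,b)=K_N\,b^{N-1}/a^N.$$

For commensurable frequencies, the existence of an $(N+1)$-term filter follows from the Borsuk–Ulam theorem for circle actions. See Cantor et al. (2025) for related uses of equivariant topology. That argument needs a common period, and it bounds the span only by that period, which may be arbitrarily long within a fixed band. Our proof replaces periodicity by a comparison between the volume of a box and the size of its boundary.

Apply Lemma 3.1 to $y_l=f(t+t_l)$ and integrate over $t$. For every cycle with $N$ frequencies in $[a,b]$, every bounded interval $I$ and every symmetric $H$, we obtain
$$\int_IH(-f(t))\,dt\ge\frac{|I|-L_N(a,b)}{N+1}. \tag{2}$$
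For $H=H_0$ the left side is the time spent in recession. The same argument shows that a filter with $k$ terms gives $R(f)\ge1/k$. By Example 2.1, the number $N+1$ in Theorem 3.1 cannot be lowered.

## 4 Long-run asymmetry and its extreme case

**Theorem 4.1.** *Let $f$ be a cycle with $N$ frequencies and $r$ resonances.*

*(i) We have*
$$\frac1{r+2}\le R(f)\le\frac{r+1}{r+2}.$$
*The bounds are best possible for every pair $(N,r)$. Both inequalities are strict if $1\le r\le N-2$.*

*(ii) The equality $R(f)=1/(N+1)$ holds if and only if $f(t)=A\,W_N(\psi_1t+\varphi)$ for some $A>0$ and $\varphi\in\mathbb R$.*

*(iii) For every $\eta>0$, only finitely many frequency vectors, up to scaling, admit a cycle with $R(f)<1/N-\eta$. There is $\eta_N>0$ such that $R(f)<1/(N+1)+\eta_N$ implies $\psi_j=j\psi_1$ for all $j$.*

Thus in the long run expansions occupy at most $r+1$ times as much time as recessions, however many frequencies are present. Nearly maximal asymmetry requires the frequencies to be exactly the first $N$ harmonics of one period.

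## 5 Statistical model of cyclical fluctuations

### 5.1 Damped cycles in a finite window

Lenart and Pipień (2012) keep the amplitudes constant over time. We now allow each component to decay or grow at its own rate, and we drop the upper limit on the frequencies. Write $D=d/dt$.

**Theorem 5.1.** *For every $N$ there is a constant $C_N$ with the following property. Let $\lambda_1,\dots,\lambda_N$ be complex numbers, not necessarily distinct, with $\operatorname{Im}\lambda_j\ge a>0$. Let $f\not\equiv0$ be a real solution of*
$$\prod_{j=1}^N(D-\lambda_j)(D-\bar\lambda_j)f=0. \tag{3}$$
*Then, for every bounded interval $I$,*
$$|\{t\in I:f(t)<0\}|\ge\frac{|I|}{N+1}-\frac{C_N}{a}.$$

The slope is optimal by Example 2.1. Here $N+1$ cannot be replaced by $r+2$. A small change in the frequencies of $W_N$ removes all resonances, yet it barely changes the function on a given window.

The theorem also applies to cycles kept alive by impulses, as in Frisch (1933). Suppose that $\nu$ dates divide $I$ into pieces, and that on each piece $f$ is a nonzero solution of some equation of type (3), with the same $N$ and $a$. Summing over the pieces shows that the recession lasts at least
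$$\frac{|I|}{N+1}-\frac{(\nu+1)C_N}{a}.$$
This holds path by path, whatever the timing, sizes and signs of the impulses.

### 5.2 Monthly observations with noise

Let $X_t=\mu(t)+\xi_t$, $t\in\mathbb Z$, be the growth rate after removal of the drift, where $\mu$ is almost periodic with mean value zero. The expected share of months with negative growth is
$$p_n=\frac1n\sum_{t=1}^nP(X_t<0).$$

**Theorem 5.2.** *Suppose that the $\xi_t$ share one continuous distribution, symmetric about zero. Their dependence is unrestricted.*

*(i) If $\mu$ is a cycle with $N$ frequencies in $[a,b]\subset(0,\pi)$, then for every $n$*
$$\min(p_n,1-p_n)\ge\frac1{N+1}-\frac b{2\pi}-\frac{L_N(a,b)+N}{n}.$$

*(ii) Suppose that the frequencies $\psi_j\in(0,\pi]$ of $\mu$, possibly infinitely many, are all irrational multiples of $\pi$. Suppose also that the finitely supported integer vectors $m$ with $\langle m,\psi\rangle\in2\pi\mathbb Z$ form a group of finite rank $r$. Then $p_n$ converges to a limit in $[\frac1{r+2},\frac{r+1}{r+2}]$, and these bounds are best possible.*

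*If the $\xi_t$ only have continuous distributions with median zero, then (i) holds with its right side halved.*

The last statement covers Gaussian APC noise with positive, time-varying variance. If the series is strongly mixing, the observed share differs from $p_n$ by $o_P(1)$, by Chebyshev's inequality.

Some loss from monthly sampling is unavoidable in (i). The function $-\cos(2\pi t/19)$ has one frequency, but it is negative in only 9 months out of 19.

## 6 Empirical illustration

Lenart and Pipień (2012) estimate the frequencies $0.062$, $0.153$ and $0.258$. For any cycle with three frequencies, Theorem 4.1 gives the following limits.

| Resonances | Long-run share of recession |
|---|---|
| 0 | exactly $1/2$ |
| 1 | strictly between $1/3$ and $2/3$ |
| 2 | between $1/4$ and $3/4$ |

Between the peaks of December 1997 and January 2008, their chronology has recessions of 14, 28 and 15 months, and expansions of 15, 18 and 31 months. The share of recession is $57/121\approx0.47$. The chronology comes from a filtered series and not from the fitted mean, so this comparison is not a test. It does show what is at stake: even this mild asymmetry can be a permanent feature of the mean only if the frequencies satisfy an exact integer relation.

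## 7 Concluding remarks

The number of oscillations limits the asymmetry of a cycle in every finite window, uniformly in the amplitudes and damping rates. For undamped cycles, the number of resonances limits it in the long run.

We have not evaluated $K_N$, and $C_N$ comes from a compactness argument. Numerical use of the finite-window bounds would require explicit values. We also do not know whether the span in Theorem 3.1 can be bounded independently of $b$.

## 8 Appendix

### 8.1 Proof of Theorem 3.1

We use the following standard consequence of uniform finiteness and the Cauchy–Crofton formula; see Yomdin and Comte (2004).

**Volume bound.** *If $A\subset\mathbb R^p\times\mathbb R^q$ is bounded and subanalytic, then the fibres $A_y$, $y\in\mathbb R^p$, of dimension at most $d$ have uniformly bounded $d$-dimensional Hausdorff measure.*

Put
$$\Gamma(t)=(e^{i\psi_jt})_{j\le N},\qquad \Delta=\Big\{w\in[0,1]^N:\sum_k w_k=1\Big\},\qquad Q=[0,L]^N\times\Delta.$$
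On $Q$ and on $[0,1]\times Q$ respectively, define
$$Z(t,w)=\sum_{k=1}^Nw_k\Gamma(t_k),\qquad Y(s,t,w)=s\Gamma(0)+(1-s)Z(t,w).$$
A zero of $Y$ gives a filter with at most $N+1$ terms and span at most $L$. We assume that $Y$ has no zero, and we bound $L$.

**Step 1 – two differential forms.** On $\mathbb C^N\setminus\{0\}$ let
$$\alpha=|z|^{-2}\sum_j\psi_j^{-1}\operatorname{Im}(\bar z_j\,dz_j),\qquad\Omega=\alpha\wedge(d\alpha)^{N-1}.$$
These are pull-backs, under $z\mapsto z/|z|$, of forms on the unit sphere $S$. Since $\dim S=2N-1$, the form $\Omega$ is closed.

On $Q$ let $\beta=\sum_kw_k\,dt_k$. Eliminating $w_N$ gives
$$\beta\wedge(d\beta)^{N-1}=\pm(N-1)!\,dt_1\cdots dt_N\,dw_1\cdots dw_{N-1}.$$
In the coordinates $z_j=\sqrt{w_j}\,e^{i\psi_jt_j}$ on $S$, the form $\alpha$ has the same expression as $\beta$. Therefore
$$\Big|\int_Q\beta\wedge(d\beta)^{N-1}\Big|=L^N,\qquad\Big|\int_S\Omega\Big|=\prod_j\frac{2\pi}{\psi_j}. \tag{4}$$

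**Step 2 – comparison.** Put $\tilde\alpha=Z^*\alpha$ and $\Sigma_k=\sum_{i=0}^k(d\tilde\alpha)^i\wedge(d\beta)^{k-i}$, with $\Sigma_{-1}=0$. Let $\Theta=\tilde\alpha\wedge\beta\wedge\Sigma_{N-2}$. Differentiation gives
$$Z^*\Omega-\beta\wedge(d\beta)^{N-1}=(\tilde\alpha-\beta)\wedge\Sigma_{N-1}+d\Theta.$$
This identity is known in contact geometry; see Geiges (2022).

Adding a number $u$ to all the $t_k$ multiplies $Z_j$ by $e^{i\psi_ju}$. Hence $\tilde\alpha$ and $\beta$ are both invariant under the vector field $V=\sum_k\partial/\partial t_k$, and both take the value 1 on it. By Cartan's formula, $\iota_Vd\tilde\alpha=\iota_Vd\beta=0$. The form $(\tilde\alpha-\beta)\wedge\Sigma_{N-1}$ has top degree and is annihilated by $\iota_V$, so it vanishes. Thus
$$Z^*\Omega-\beta\wedge(d\beta)^{N-1}=d\Theta. \tag{5}$$

Apply Stokes' theorem to (5) on $Q$, and to the closed form $Y^*\Omega$ on $[0,1]\times Q$. On a face $w_k=0$, none of $Z$, $Y$, $\beta$ involves $t_k$, so the boundary integrals there vanish. The face $s=1$ contributes nothing because $Y$ is constant on it. The face $s=0$ contributes $\pm\int_QZ^*\Omega$. With (4) we obtain
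$$L^N\le\sum_\Phi\Big(\Big|\int_\Phi\Theta\Big|+\Big|\int_{[0,1]\times\Phi}Y^*\Omega\Big|\Big), \tag{6}$$
where $\Phi$ runs over the $2N$ faces of $Q$ on which some $t_k$ equals $0$ or $L$.

**Step 3 – the boundary is small.** Rescale time so that $b=1$, and let $L$ be a positive integer. Divide each $\Phi$ into $L^{N-1}$ cells, each the product of a unit cube and $\Delta$. On a cell,
$$\Gamma_j(t_k)=\zeta_{jk}e^{i\psi_ju_k},\qquad|\zeta_{jk}|=1,\quad u_k\in[0,1],$$
with one $u_k$ fixed at zero.

In these coordinates, the graphs of $Z/|Z|$ and $Y/|Y|$ are fibres of bounded subanalytic sets that depend only on $N$. The parameters are $\zeta$ and $\psi\in[0,1]^N$. By the volume bound, the volumes of the graphs are bounded in terms of $N$, however close $Z$ and $Y$ come to zero.

On $S$, the forms $\alpha$ and $d\alpha$ have norm $O_N(1/a)$. The forms $\beta$ and $d\beta$ have norm $O_N(1)$. So $\Theta$ and $Y^*\Omega$ are pull-backs, under the graph maps, of forms of norm $O_N(a^{-N})$. Each cell therefore contributes $O_N(a^{-N})$ to (6), and $L=O_N(a^{-N})$.

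For the first integer $L$ exceeding this bound, $Y$ must have a zero. Undoing the rescaling gives the stated span. ∎

### 8.2 Two lemmas on frequencies

**Lemma 8.1.** *Let $\mathcal L\subset\mathbb Z^N$ be a subgroup of rank $r$, orthogonal to a real vector $v$ with no zero entry. Then $\mathcal L$ is orthogonal to an integer vector $n$ with the same signs as $v$, such that at least $N-r$ of the numbers $|n_j|$ equal their minimum. In particular, the $|n_j|$ take at most $r+1$ values.*

*Proof.* The rational polyhedron $\{x\in\mathcal L^\perp:x_j\operatorname{sign}v_j\ge1\text{ for all }j\}$ is nonempty and contains no line. It therefore has a rational vertex, at which at least $\dim\mathcal L^\perp=N-r$ constraints are equalities. Clear denominators. ∎

**Lemma 8.2.** *Let $\psi^{(k)}\in\mathbb R^M$ have $\psi^{(k)}_1$ and all gaps $\psi^{(k)}_{j+1}-\psi^{(k)}_j$ bounded below by a positive constant. Along a subsequence, there are $0<\psi_1^*<\dots<\psi_M^*$ such that $\langle m,\psi^{(k)}\rangle\to0$ for $m\in\mathcal L(\psi^*)$. For every other $m\in\mathbb Z^M$, the limit exists in $[-\infty,\infty]$ and is nonzero.*

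*Proof.* A diagonal argument makes all the limits exist. The vectors $m$ with limit zero form a group $\mathcal L$, which contains every integer vector in its span. The projection of $\psi^{(k)}$ on $\mathcal L^\perp$ differs from $\psi^{(k)}$ by $o(1)$. Hence $\mathcal L^\perp$ meets the open cone $0<x_1<\dots<x_M$. Choose $\psi^*$ in this intersection, outside the countably many proper subspaces $\mathcal L^\perp\cap m^\perp$, $m\notin\mathcal L$. ∎

### 8.3 Proof of Theorem 4.1

**The bounds in (i).** Take $n$ from Lemma 8.1, with $\mathcal L=\mathcal L(\psi)$ and $v=\psi$. Then $sn\in G$ for all real $s$. By Theorem 3.1, the distinct values of the $n_j$ have a filter with at most $r+2$ terms. Consequently
$$\sum_lw_lF(x+t_ln)=0,\qquad x\in G.$$
Lemma 3.1 and the invariance of $P_G$ give
$$\int_GH(-F)\,dP_G\ge\frac1{r+2}. \tag{7}$$
Take $H=H_0$ and use (1) for $f$ and $-f$.

For sharpness, consider $W_{r+1}(t)+\varepsilon\sum_{j=1}^{N-r-1}\cos\omega_jt$, where $1,\omega_1,\dots$ are positive and rationally independent. This cycle has $r$ resonances, and its share tends to $1/(r+2)$ as $\varepsilon\to0$.

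**Part (ii).** Sufficiency is Example 2.1. Suppose that $R(f)=1/(N+1)$. The bound just proved gives $r=N-1$. After rescaling, the $\psi_j$ are integers with greatest common divisor 1. We regard nodes as points of $\mathbb T$ and put $E=\{f<0\}$.

**Step 1 – filters tile the circle.** The sets $E-t_l$ given by a filter cover $\mathbb T$ up to finitely many points. Hence
$$\text{every filter has at least }N+1\text{ nodes in }\mathbb T. \tag{8}$$
Fix any filter with $N+1$ nodes; one exists by Theorem 3.1. The open sets $E-t_l$ have total measure $2\pi$, so they are disjoint.

Outside a finite set, each $x\in\mathbb T$ therefore has one *label* $l$ with $f(x+t_l)<0$, and the other $N$ values are positive. A *switch* is a point where the label changes, from $p$ on the left to $q\neq p$ on the right. Every label occurs, so the pairs $\{p,q\}$ given by the switches form a connected graph on $\{0,\dots,N\}$.

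**Step 2 – interpolation at the nodes.** Let $\mathcal V$ be the real span of the functions $\cos\psi_jt$ and $\sin\psi_jt$. Let $\Pi=\{y\in\mathbb R^{N+1}:\sum w_ly_l=0\}$. Define
$$J:\mathcal V\to\Pi\times\Pi,\qquad Jh=\big((h(t_l))_l,\,(h'(t_l))_l\big).$$
Both spaces have dimension $2N$. We show that $J$ is bijective.

Every real relation $\sum v_l\Gamma(t_l)=0$ is a multiple of $w$. Otherwise some $w+sv$ would be nonnegative and nonzero with a zero entry, contrary to (8). Hence the first component of $J$ maps onto $\Pi$. It also follows that the nodes determine the weights.

Let $x$ be a switch from $p$ to $q$. Let $k\geq0$ be the least order of vanishing at $x$ among the functions $f(\cdot+t_l)$. Then
$$y=(f^{(k)}(x+t_l))_l\in\Pi\setminus\{0\}.$$
For $l=p,q$ the function changes sign at $x$, so its order is odd. For every other $l$ it is nonnegative near $x$, so its order is even and its leading coefficient is positive.

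If $k$ were even, all entries of $y$ would be nonnegative, which is impossible in $\Pi\setminus\{0\}$. So $k$ is odd, and $y$ is a positive multiple of $e_p/w_p-e_q/w_q$, where $e_l$ are the coordinate vectors. Moreover,
$$Jf^{(k-1)}(x+\cdot)=(0,y).$$
By connectedness, the vectors $y$ obtained from all switches span $\Pi$. Thus $J$ is onto, and hence bijective.

If $k\ge3$, then $Jf(x+\cdot)=0$, which contradicts injectivity. So $k=1$ at every switch, and
$$Jf(x+\cdot)=\kappa_x\,(0,\;e_p/w_p-e_q/w_q),\qquad\kappa_x>0. \tag{9}$$

**Step 3 – the nodes are equally spaced.** Follow the labels along the real line. Suppose that a label returns after $m$ consecutive switches $x_1,\dots,x_m$. The vectors $e_p/w_p-e_q/w_q$ in (9) then sum to zero. Injectivity of $J$ gives
$$\sum_{i=1}^m\kappa_{x_i}^{-1}f(x_i+\cdot)=0.$$
Since every $c_j$ is nonzero, the switches $x_i$ are themselves the nodes of a filter. By (8), $m\ge N+1$. Any $N+1$ consecutive labels are therefore distinct, and the sequence of labels has period $N+1$.

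Let $x<x'$ be switches $N+1$ steps apart. They have the same pair $(p,q)$, so by (9) the function $f(x'+\cdot)$ is a positive multiple of $f(x+\cdot)$. This forces $e^{i\psi_j(x'-x)}=1$ for all $j$, and so $x'-x\in2\pi\mathbb Z$. One turn of the circle contains at least $N+1$ switches, so $x'-x=2\pi$.

Each label thus occupies a single arc, of length $2\pi/(N+1)$. These arcs are translates of one arc by the numbers $-t_l$, and they tile $\mathbb T$. Hence the nodes are equally spaced.

**Step 4 – counting filters.** Consider the maps $Z$ and $Y$ of Section 8.1, with $Q$ replaced by $\mathbb T^N\times\Delta$. By (8), $Z$ has no zero, and every zero of $Y$ is an interior point. Steps 1–3 apply to every filter with $N+1$ nodes. So $Y$ has exactly $N!$ zeros, one for each ordering of the $N$ nonzero equally spaced nodes.

Each zero is nondegenerate. To see this, let a real linear functional $\ell$ annihilate the range of the derivative of $Y$ there. Put $h=\ell\circ\Gamma\in\mathcal V$ and $t_0=0$. Varying the weights shows that the $h(t_l)$ are all equal. Varying the nodes shows that $h'(t_l)=0$ for $l\ge1$. Since $Jh\in\Pi\times\Pi$, we get $Jh=0$. Thus $h=0$ and $\ell=0$.

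The new domain has no faces in the $t$ variables. Hence (4) and (5) give $|\int Z^*\Omega|=(2\pi)^N$. Around each zero of $Y$, remove the preimage of a small ball, and apply Stokes' theorem to $Y^*\Omega$. Each zero contributes $\pm\int_S\Omega$, so
$$(2\pi)^N\le N!\,\frac{(2\pi)^N}{\psi_1\cdots\psi_N}.$$
The $\psi_j$ are distinct positive integers with product at most $N!$. Therefore $\psi_j=j$.

By (9), $f$ has simple zeros at the two ends of its recession arc. It has zeros of order at least two at the other $N-1$ points of the equally spaced grid through these ends. These $2N$ zeros determine a trigonometric polynomial of degree $N$ up to a factor. So $f$ is a positive multiple of a translate of $W_N$.

**Strictness in (i).** Suppose that $r\ge1$ and $R(f)=1/(r+2)$. Take $n$ as in the proof of the bounds, and put $f_x(s)=F(x+sn)$. For almost every $x\in G$, this is a cycle with at most $r+1$ frequencies, and $R(f)=\int R(f_x)\,dP_G$. By (ii), almost every $f_x$ is a rescaled translate of $W_{r+1}$.

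In particular, $n$ takes exactly $r+1$ values. Its minimum occurs $N-r$ times and each other value occurs once. The second harmonic of $f_x$ thus comes from a single term of $F$, and its amplitude does not depend on $x$. The ratio of the first two amplitudes is fixed by $W_{r+1}$. Hence
$$\sum_{j:\,n_j=\min n}c_je^{ix_j}$$
has constant modulus on $G$.

Set $x=t\psi$. If $N-r\ge2$, the squared modulus has a nonzero coefficient at the difference between the largest and smallest frequencies in the sum. So $N-r=1$. Applying this argument to $-f$ handles the upper bound.

**Part (iii).** The case $N=1$ is trivial, so let $N\ge2$. Suppose that infinitely many pairwise nonproportional vectors admit cycles $f_k$ with $R(f_k)<1/N-\eta$. By (i), they may be taken to be distinct primitive integer vectors $\psi^{(k)}$.

Apply Lemma 8.2. For large $k$, the vector $\psi^{(k)}$ is orthogonal to $\mathcal L(\psi^*)$. This lattice must therefore have rank at most $N-2$. For $t$ uniform on $\mathbb T$, the law of $t\psi^{(k)}$ tends to Haar measure on the torus of $\psi^*$, as its Fourier coefficients show.

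Normalise the coefficient vectors of $f_k$ and pass to a nonzero limit. By (1), the portmanteau theorem and (i), we get $\liminf R(f_k)\ge1/N$. This is a contradiction.

Now fix $\eta$ with $1/N-\eta>1/(N+1)$. For each of the finitely many exceptional vectors, $R$ is continuous on the unit sphere of coefficients, by (1) and dominated convergence. Unless the vector is proportional to $(1,\dots,N)$, parts (i) and (ii) show that the minimum of $R$ on this sphere exceeds $1/(N+1)$. This gives $\eta_N$. ∎

### 8.4 Proof of Theorem 5.1

Rescale time so that $a=1$. Suppose that no constant works. Then there are exponents, nonzero solutions $f_k$ and intervals $I_k$ with
$$\frac{|I_k|}{N+1}-|\{t\in I_k:f_k(t)<0\}|\to\infty. \tag{10}$$
In particular, $|I_k|\to\infty$. We pass to subsequences freely and omit the index $k$ from the exponents.

**Step 1 – grouping the exponents.** We may assume that the real and imaginary parts of all differences $\lambda_i-\lambda_j$ converge in $[-\infty,\infty]$. Choose representatives $1\le\psi_1<\dots<\psi_M$ of the imaginary parts, with gaps bounded away from zero, so that every $\operatorname{Im}\lambda_j$ is within $o(1)$ of one of them. Let $\psi^*$ be given by Lemma 8.2, and let $G$ be its torus.

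Put two exponents in the same *cluster* if their difference tends to zero. The exponents of a cluster $K$ are within $o(1)$ of a number $\sigma_K+i\psi_{j(K)}$, with $\sigma_K$ real. If $K\ne K'$ and $j(K)=j(K')$, then $|\sigma_K-\sigma_{K'}|$ is bounded away from zero.

Choose $T_k\to\infty$ so that $|I_k|/T_k$ is an integer. Let it grow slowly enough that
$$T_k(\lambda-\sigma_K-i\psi_{j(K)})\to0\quad(\lambda\in K),\qquad T_k\langle m,\psi\rangle\to0\quad(m\in\mathcal L(\psi^*)).$$
This is possible because the lattice is finitely generated. By (10), the share of recession is below $1/(N+1)$ on some subinterval of $I_k$ of length $T_k$. Translate this subinterval to $[0,T_k]$.

**Step 2 – passing to the limit.** Splitting the solution by clusters gives, for $u\in[0,1]$,
$$f_k(T_ku)=\operatorname{Re}\sum_KA_{K,k}\,e^{\sigma_KT_ku}\,P_{K,k}(u)\,e^{i\psi_{j(K)}T_ku}.$$
We omit the clusters whose contribution is zero, and take $A_{K,k}>0$. The function $P_{K,k}$ solves a monic linear equation of order $|K|$ with constant coefficients, whose characteristic roots tend to zero. We normalise its vector of initial values to have length one. By continuous dependence on the coefficients, $P_{K,k}$ converges uniformly, along a subsequence, to a nonzero polynomial $P_K$.

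Define the relative weights
$$\omega_{K,k}(u)=\frac{A_{K,k}e^{\sigma_KT_ku}}{\sum_{K'}A_{K',k}e^{\sigma_{K'}T_ku}}.$$
Each $\log(\omega_{K,k}/\omega_{K',k})$ is affine in $u$. Along a subsequence, either its coefficients converge, or it tends to $\pm\infty$ locally uniformly outside at most one point. So $\omega_{K,k}\to\omega_K$ locally uniformly outside a finite set, and $\sum_K\omega_K=1$. For $u$ outside that set,
$$\omega_K(u)\,\omega_{K'}(u)>0\quad\Longrightarrow\quad T_k(\sigma_K-\sigma_{K'})=O(1). \tag{11}$$

Put
$$F_u(x)=\operatorname{Re}\sum_K\omega_K(u)P_K(u)e^{ix_{j(K)}},\qquad x\in G.$$
By (11), the clusters of positive weight have different indices $j(K)$. Hence, for all but finitely many $u$, the function $t\mapsto F_u(t\psi^*)$ is a cycle with at most $N$ frequencies.

Let $u$ be uniform on $[0,1]$. The pair $(u,T_ku\psi)$ converges in law to Lebesgue measure times $P_G$. Indeed, for continuous $\phi$, the integral
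$$\int_0^1\phi(u)e^{iT_ku\langle m,\psi\rangle}du$$
tends to $\int\phi$ if $m\in\mathcal L(\psi^*)$. Otherwise it tends to zero, by the Riemann–Lebesgue lemma.

It follows that $f_k(T_ku)$, divided by the positive denominator of the weights, converges in law to $F_u(x)$. The portmanteau theorem gives
$$\int_0^1P_G(F_u<0)\,du\le\frac1{N+1}.$$
By Theorem 4.1(i), the integrand is at least $1/(N+1)$ almost everywhere. So equality holds for almost every $u$.

By Theorem 4.1(i) and (ii), the corresponding cycles have exactly $N$ frequencies, and $\psi_j^*=j\psi_1^*$. Thus there are $N$ clusters, each with one exponent and each of positive weight. After relabelling, (11) and Lemma 8.2 give
$$\operatorname{Re}\lambda_j-\operatorname{Re}\lambda_1\to0,\qquad\operatorname{Im}\lambda_j-j\operatorname{Im}\lambda_1\to0.$$

**Step 3 – an exact filter near the extreme case.** We now have
$$\tilde\lambda_j:=\frac{\lambda_j-\operatorname{Re}\lambda_1}{\operatorname{Im}\lambda_1}\to ij.$$
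Step 4 of Section 8.3, applied to $W_N$, shows that the equally spaced filter for $1,\dots,N$ is nondegenerate. For large $k$, the implicit function theorem therefore gives weights $w_0,\dots,w_N>0$ and nodes $t_l\in[0,2\pi]$ with $\sum_lw_le^{\tilde\lambda_jt_l}=0$ for all $j$.

Put $\tau_l=t_l/\operatorname{Im}\lambda_1\in[0,2\pi]$. The exponents are distinct for large $k$, so
$$\sum_{l=0}^Nw_le^{-\tau_l\operatorname{Re}\lambda_1}f_k(t+\tau_l)=0,\qquad t\in\mathbb R.$$
The zeros of $f_k$ are isolated. Hence, for almost every $t$, one of the values $f_k(t+\tau_l)$ is negative. Integration gives
$$(N+1)\,|\{t\in I_k:f_k(t)<0\}|\ge|I_k|-2\pi,$$
which contradicts (10). ∎

### 8.5 Proof of Theorem 5.2

Let $H$ be the distribution function of $\xi_t$ and put $h(t)=H(-\mu(t))$. Then $np_n=\sum_{t=1}^nh(t)$. By symmetry, it is enough to bound $p_n$ below.

**Part (i).** A nonzero sum of $2N$ exponentials with real frequencies in $[-b,b]$ has at most $bn/\pi+2N-1$ zeros in an interval of length $n$ (Pólya and Szegő, 1972, Part III, Problem 206.2). Apply this to $\mu'$ on $I=[1/2,n+1/2]$. Since $0\le h\le1$, the total variation of $h$ on $I$ is at most $bn/\pi+2N$.

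The midpoint sum $\sum_{t=1}^nh(t)$ differs from $\int_Ih$ by at most half of this variation. Inequality (2) now gives (i).

The argument applies to every symmetric $H$, including $H_0$. For continuous noise with median zero we have $P(X_t<0)\ge\frac12H_0(-\mu(t))$. This proves the last statement of the theorem.

**Part (ii).** Let $\mathcal L$ be the group of relations. Let $G$ be the closure of $\{t\psi:t\in\mathbb Z\}$ in the product of circles, so that $G$ is the annihilator of $\mathcal L$. By Bohr's approximation theorem, $\mu(t)=F(t\psi)$, where $F$ is a uniform limit on $G$ of linear combinations of the $e^{\pm ix_j}$. Equidistribution gives
$$p_n\to\int_GH(-F)\,dP_G.$$

Since $r$ is finite, the relations involve only finitely many indices. By irrationality, no coordinate vector lies in the span of $\mathcal L$. So $\mathcal L$ is orthogonal to a real vector with no zero entry.

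Apply Lemma 8.1 on these finitely many indices, and give every other entry of the resulting vector the value $\min_j|n_j|$. If $r=0$, take all entries equal to 1. Then $(sn_j)_j\in G$ for every real $s$, and the $|n_j|$ take at most $r+1$ values. The proof of (7) applies unchanged and gives the bound.

For sharpness, take $\mu(t)=\pm A\,W_{r+1}(\psi t)$, with $\psi/\pi$ irrational and $0<(r+1)\psi<\pi$, and let $A\to\infty$. ∎
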